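\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Completions from random observations in hierarchical log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many uniformly random entries of a probability table are needed to complete it to a hierarchical log-linear model. For models of bounded interaction order, with any simplicial complex and any numbers of levels, we give an explicit sharp threshold. Below it almost every positive distribution has infinitely many completions, and above it every positive distribution has exactly one. For models of arbitrary order we prove a non-asymptotic upper bound, which is tight up to a constant factor for decomposable models. The method extends to mixtures. In a latent class model on at least three variables with equally many levels, a generic distribution is determined by $1+o(1)$ times as many random entries as the model has parameters. Here the number of classes must be superlogarithmic in the dimension of one class, and the ratio of parameters to cells must stay bounded below one.

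\vspace{\baselineskip}

\noindent\textbf{Keywords:} Hierarchical model, completion, sharp threshold, generalized Hamming weight, latent class model

\noindent\textbf{MSC2020 subject classification:} Primary: 62R01, Secondary: 60C05, 15A83, 14N07
\end{abstract}

\maketitle

\section{Introduction}
Suppose that a probability distribution is known to belong to a statistical model, but that only a few of its probabilities can be observed. The model ties the missing probabilities to the observed ones, and with enough observations it determines them. This paper is about how many observations are enough.

To fix terms, let $\Omega$ be a finite set of outcomes and $\M\subseteq\mathbb{R}^\Omega$ a set of distributions. For $p\in\M$ and $E\subseteq\Omega$, a \textit{completion} of the partial observation $p_E$ is a distribution in $\M$ which agrees with $p$ on $E$. Such problems were introduced for the independence model in \cite{KR,KKKR}. Cai, Recke, and Yahl \cite{CRY} treated the log-linear model of an arbitrary matrix $A$. Assuming that the columns indexed by $E$ satisfy $|E|=\rank A_E=\rank A-1$, they showed that a positive partial observation has at most two completions. This raises the question of how many entries must be seen before $A_E$ reaches such a rank. As is customary in matrix and tensor completion, we draw the entries uniformly at random. We take the model to be hierarchical, a class which includes all discrete undirected graphical models.

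There are two evident obstacles. Let $N=\rank A$, and let $q$ be the number of cells in the largest marginal table of the model. One needs about $N$ observations because there are $N-1$ parameters. One also needs about $q\ln q$ observations to meet the cells of that table.

These obstacles do not determine the answer. Consider a variable with $r$ levels together with $\lfloor 2\ln r\rfloor$ binary variables which are conditionally independent given it. Both $N$ and $q\ln q$ are asymptotic to $2r\ln r$. Yet the number of observations needed is about $4.72\,r\ln r$, which exceeds even their sum (Example \ref{ex:star}). Each of the $r$ slices of the table needs as many observations as it has parameters, and the emptiest slice lags far behind the average.

Our main result is a formula for all hierarchical models of bounded interaction order. Let $w_j$ be the smallest fraction of the cells which supports a $j$-dimensional subspace of $\im A^T$. This number can be read from the simplicial complex and the numbers of levels (Lemma \ref{lem:footprint}). Let $\psi(j)$ be the solution $y>j$ of $y-j-j\ln(y/j)=\ln N$, and set
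\begin{equation}\label{eq:T}
T=\max_{1\le j\le N}\frac{\psi(j)}{w_j}.
\end{equation}
Theorem \ref{thm:main} concerns any sequence of models of bounded order with $N\to\infty$. With high probability, $(1+\epsilon)T$ random entries determine every positive distribution in the model, while $(1-\epsilon)T$ entries leave almost every one with infinitely many completions. The numbers of variables and of levels may vary arbitrarily.

Two further results allow unbounded order. Theorem \ref{thm:rank} bounds the expected rank deficiency for every hierarchical model and every field. It shows that $\Theta(N+q\ln q)$ entries are necessary and sufficient for every decomposable model. Theorem \ref{thm:mixture} is an analogue for mixtures whose secant varieties have the expected dimension. We use it in Theorem \ref{thm:latent} to treat latent class models with $R$ classes and $m\ge3$ variables of $r$ levels each, where one class has $N=m(r-1)+1$. If $R/\ln N\to\infty$ and $RN\le(1-\delta)r^m$, then $(1+o(1))RN$ random entries determine a generic distribution. This is asymptotically the dimension of the model.

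Several particular families were understood before, often more finely than to first order. For two independent variables the problem is the connectivity of a random bipartite graph. The model omitting only the highest interaction gives a multipartite form of the homological connectivity problem of \cite{LM,MW}. Independent binary variables give the singularity problem of Koml\'os \cite{Kom}. Binary models with all interactions up to order $d$ correspond to Reed--Muller codes. Their first-order threshold follows from \cite{ASW,BHSS}, and for fixed $d$ Luh \cite{Luh} recently showed that exactly $N$ entries suffice. Hamaguchi and Tanigawa \cite{HT} found the threshold for generic tensors of fixed order and fixed rank. For real rank one tensors with non-zero entries, Gomez-Leos and L\'opez \cite{GL} proved a bound $O((mr)^2\ln r)$ and conjectured $O(mr\ln(mr))$. Example \ref{ex:indep} gives $O(mr+r\ln r)$. We know of no earlier sharp threshold for general complexes and levels, or for tensors of growing rank.

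Section \ref{sec:models} recalls hierarchical models and reduces completion to a question of rank. Section \ref{sec:rank} proves the non-asymptotic bound, and Section \ref{sec:threshold} proves the threshold formula. Mixtures are treated in Section \ref{sec:mixtures}.

\section{Hierarchical Models}\label{sec:models}
We follow \cite[Chapter 9]{Sul}. Fix integers $r_1,\dotsc,r_m\ge2$ and let $\Omega=\prod_i\{0,\dotsc,r_i-1\}$ be the set of \textit{cells}, with uniform probability measure $\mu$. For $S\subseteq[m]$, write $\Omega_S$ for the product over $i\in S$ and $r_S=|\Omega_S|$. Let $\Gamma$ be a simplicial complex with vertex set $[m]$. Its \textit{order} is the largest size of a face, and $q=\max_{S\in\Gamma}r_S$.

A \textit{marginal cell} is a set $\{x\in\Omega:x_S=a\}$ with $S\in\Gamma$ and $a\in\Omega_S$. Let $A$ be the matrix whose rows are the indicator functions of the marginal cells. As in \cite{CRY}, the model $\M_A$ is the intersection of the toric variety $X_A$ with the probability simplex. Its positive points are the distributions $p$ with $\log p$ in the space $V=\im A^T$.

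Let $\Lambda=\{a\in\Omega:\supp a\in\Gamma\}$. The monomials $x^a$ with $a\in\Lambda$ form a basis of $V$. Over any field, the indicators of the sets $\{x:x_i=a_i\text{ for }i\in\supp a\}$ with $a\in\Lambda$ form a basis of the row space of $A$. Thus, over any field,
\[
N=\rank A=|\Lambda|=\sum_{S\in\Gamma}\prod_{i\in S}(r_i-1).
\]
In particular $m<N$ and $q\le N$, and a model of order $d$ has at most $2^dN$ marginal cells. The group $\Omega=\prod_i\mathbb{Z}/r_i$ acts on itself by \textit{translations}, which preserve $V$.

\subsection{Completions and Rank}
For $U\subseteq\Omega$, let $V[U]$ be the space of functions in $V$ supported in $U$. For $E\subseteq\Omega$, let $W(E)=V[\Omega\setminus E]$ and $\rho(E)=\rank A_E=N-\dim W(E)$. The \textit{closure} $\overline{E}$ is the common zero set of $W(E)$.

\begin{proposition}\label{prop:completions}
Let $E\subseteq\Omega$.
\begin{enumerate}
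\item[1.] If $\rho(E)=N$, then for every positive $p\in\M_A$ the only completion of $p_E$ is $p$.
\item[2.] If $\rho(E)\le N-2$, then for almost every positive $p\in\M_A$ there are infinitely many completions of $p_E$.
\end{enumerate}
\end{proposition}
\begin{proof}
The support of a non-negative point $p'\in X_A$ is the zero set of a function in $V$ \cite[Lemma A.2]{GMS}. If $p'_E=p_E$, this function lies in $W(E)$. So if $W(E)=0$, then $p'$ is positive and $\log p'-\log p\in W(E)$ vanishes.

For the second part, take a non-zero $\nu\in W(E)$. The function $f\mapsto\sum_x\nu(x)e^{f(x)}$ is strictly increasing on each line of $V$ in the direction $\nu$. Hence $\nu^Tp\ne0$ for almost every positive $p\in\M_A$. For such $p$, the function $g\mapsto\sum_xp_xe^{g(x)}$ on $W(E)$ has non-zero derivative at the origin. Its level set there has dimension $\dim W(E)-1\ge1$, and each of its points gives a different completion $pe^g$.
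\end{proof}

In the remaining case $\rho(E)=N-1$, a positive partial observation has at most two completions by \cite[Section 4.3]{CRY}.

\subsection{Supports of Subspaces}
The next lemma holds over any field $\mathbb{F}$.

\begin{lemma}\label{lem:average}
Let $W$ be a space of functions $\Omega\to\mathbb{F}^s$ whose coordinates lie in $V$, and let $W_x=\{f(x):f\in W\}$. Then $\dim W\le N\,\EE_x\dim W_x$, where $x$ is a uniform cell.
\end{lemma}
\begin{proof}
Choose a set $B$ of $N$ cells with $\rho(B)=N$. Each translate $B+z$ also has rank $N$, so $W$ embeds in $\bigoplus_{x\in B+z}W_x$. Average over $z$.
\end{proof}

\begin{definition}
For $1\le j\le N$, the $j$-th \textit{weight} of the model is
\[
w_j=\min\{\mu(U):\dim V[U]\ge j\}.
\]
\end{definition}

These are the normalized generalized Hamming weights of $V$ \cite{Wei}. They are computed by the footprint method of coding theory, as in \cite{BD}. Order $\Omega$ coordinate-wise, and write $L^\uparrow$ for the set of cells lying above some element of $L$.

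\begin{lemma}\label{lem:footprint}
For every $Z\subseteq\Omega$ there is a down-set $\Sigma\subseteq\Omega$ with $|\Sigma|=|Z|$ and $\rho(Z)\ge|\Sigma\cap\Lambda|$. Moreover,
\[
w_j=\min\{\mu(L^\uparrow):L\subseteq\Lambda,\ |L|=j\}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma$ consist of the exponents of the standard monomials of the ideal of $Z\subseteq\mathbb{R}^m$, for some term order. These monomials form a basis of the functions on $Z$, which proves the first claim. If $\dim V[U]\ge j$ and $Z=\Omega\setminus U$, then $\Lambda\setminus\Sigma$ contains a set $L$ of size $j$. As $L^\uparrow$ avoids $\Sigma$, we get $|L^\uparrow|\le|U|$. Conversely, for $a\in\Lambda$ the function $\prod_i\binom{x_i}{a_i}$ lies in $V$ and has support $\{a\}^\uparrow$. These functions are independent, so $\dim V[L^\uparrow]\ge|L|$.
\end{proof}

The two lemmas give
\begin{equation}\label{eq:weights}
w_1=1/q,\qquad w_N=1,\qquad w_j\ge\max\{1/q,\,j/N\}.
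\end{equation}

\subsection{Links and Differences}
The \textit{link} $\Gamma_S=\{F\subseteq[m]\setminus S:F\cup S\in\Gamma\}$ of a face $S$ defines a model on $\Omega_{[m]\setminus S}$, with space $V(\Gamma_S)$ and parameters $N_S$ and $q_S$. Variables lying in no face of the link affect neither ranks nor the measure of closures, so we may discard them when applying a result to it. The product of a function in $V(\Gamma_S)$ with the indicator of $\{x_S=a\}$ lies in $V$. Hence
\begin{equation}\label{eq:link}
r_SN_S\le N,\qquad r_Sq_S\le q,\qquad r_S\,w_j\le w_j(\Gamma_S)\quad\text{for }j\le N_S.
\end{equation}

For $a,b\in\Omega_S$ and $J\subseteq S$, let $a^J\in\Omega_S$ agree with $b$ on $J$ and with $a$ elsewhere. Define
\[
\partial^S_{a,b}f(y)=\sum_{J\subseteq S}(-1)^{|J|}f(a^J,y),\qquad y\in\Omega_{[m]\setminus S}.
\]
This operator kills any function which does not depend on one of the variables in $S$. So for $f\in V$, the function $\partial^S_{a,b}f$ lies in $V(\Gamma_S)$ if $S\in\Gamma$ and is zero otherwise. The \textit{degree} of $f\ne0$ is the largest size of a set $S$ for which some $\partial^S_{a,b}f$ is non-zero. When $|S|$ equals the degree, each $\partial^S_{a,b}f$ is constant, since its differences in every other variable vanish.

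\section{The Rank of a Random Observation}\label{sec:rank}
Let $\xi_1,\xi_2,\dotsc$ be independent uniform cells and $E_t=\{\xi_1,\dotsc,\xi_t\}$. We write $E(\lambda)$ for the set obtained from a Poisson number of draws with mean $\lambda$. A statement about a sequence of models holds \textit{with high probability} if its probability tends to one.

A new draw raises the rank exactly when it falls outside the closure. This familiar fact underlies the arguments of \cite{KKM} for codes and of \cite{LNPR} for rigidity. We combine it with a comparison along a chain of submodels. Nested codes are compared for a related purpose in \cite{RP}.

\begin{lemma}\label{lem:recursion}
Let $D_0,\dotsc,D_m$ be non-negative functions of $t\in\mathbb{Z}_{\ge0}$, with $D_0(0)\le\dots\le D_m(0)$ and $D_0(t)=0$ for $t\ge1$. Put $u_k(t)=D_k(t)-D_k(t+1)$. Suppose that
\[
D_k-D_{k-1}\le c_ku_k-n_ku_{k-1}\qquad(1\le k\le m),
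\]
where $0\le n_k<c_k$ and $1\le c_k\le c$. If $t\ge B\ge\sum_k(c_k-n_k)$, then
\[
D_m(t)\le D_m(0)\exp\bigl(-(\sqrt t-\sqrt B)^2/c\bigr).
\]
\end{lemma}
\begin{proof}
Fix $0\le\theta<1/c$. We find constants $\alpha_k$ with $D_k(t)\le\alpha_k(1-\theta)^t$ for all $t$, starting with $\alpha_0=D_0(0)$. Let $s=n_k/c_k$ and $H=D_k-sD_{k-1}$. The hypothesis is equivalent to
\[
H(t+1)\le(1-1/c_k)H(t)+(1-s)D_{k-1}(t)/c_k.
\]
The number $\beta=D_k(0)-D_{k-1}(0)+(1-s)\alpha_{k-1}/(1-\theta c_k)$ satisfies $\beta\ge H(0)$ and $\beta(1-\theta c_k)\ge(1-s)\alpha_{k-1}$. Induction on $t$ therefore gives $H(t)\le\beta(1-\theta)^t$. We may take
\[
\alpha_k=\beta+s\alpha_{k-1}=D_k(0)-D_{k-1}(0)+\alpha_{k-1}\Bigl(1+\frac{\theta(c_k-n_k)}{1-\theta c_k}\Bigr).
\]
Thus $D_m(t)\le D_m(0)\exp\bigl(\theta B/(1-\theta c)-\theta t\bigr)$. Now choose $\theta$ with $1-\theta c=\sqrt{B/t}$.
\end{proof}

\begin{definition}
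Given an ordering of the variables, let $n_k$ be the dimension of the space of the complex $\{F\subseteq[k-1]:F\cup\{k\}\in\Gamma\}$. The \textit{width} $c$ of the model is the minimum of $\max_kr_kn_k$ over all orderings. If there are no variables, we put $c=1$.
\end{definition}

The number of $a\in\Lambda$ whose last non-zero coordinate is the $k$-th is $(r_k-1)n_k$. Hence $\sum_k(r_k-1)n_k=N-1$.

\begin{theorem}\label{thm:rank}
For every hierarchical model, every field, and every $t\ge N$,
\[
\EE\bigl[N-\rank A_{E_t}\bigr]\le N\exp\bigl(-(\sqrt t-\sqrt N)^2/c\bigr).
\]
In particular, if $s>0$ and $t\ge\bigl(\sqrt N+\sqrt{c(\ln N+s)}\bigr)^2$, then $\rank A_{E_t}=N$ with probability at least $1-e^{-s}$.
\end{theorem}
\begin{proof}
Use an ordering which attains the width. Let $W_k$ consist of the functions in $W(E_t)$ which depend only on the first $k$ variables, and let $U_k\subseteq\Omega_{[k]}$ be the union of their supports. The next draw lowers $\dim W_k$ by one exactly when its first $k$ coordinates lie in $U_k$. So $D_k(t)=\EE\dim W_k$ has $u_k(t)=\EE\,\mu(U_k)$.

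For $f\in W_k$, let $\phi f$ be the function sending $y\in\Omega_{[k-1]}$ to the class of the vector $(f(y,a))_a$ in $\mathbb{F}^{r_k}/\langle(1,\dotsc,1)\rangle$. The kernel of $\phi$ is $W_{k-1}$. The coordinates $f(y,a)-f(y,0)$ of $\phi f$ lie in the hierarchical space of dimension $n_k$ from the definition of the width.

Let $h(y)$ be the number of levels $a$ with $(y,a)\in U_k$. Then $\dim(\phi W_k)_y\le h(y)$. If $y\in U_{k-1}$, then $h(y)=r_k$ and so $\dim(\phi W_k)_y\le h(y)-1$. Lemma \ref{lem:average} now gives
\[
\dim W_k-\dim W_{k-1}\le n_k\bigl(r_k\mu(U_k)-\mu(U_{k-1})\bigr).
\]
Take expectations and apply Lemma \ref{lem:recursion} with $c_k=r_kn_k$ and $B=N$.
\end{proof}

Recall that a model is \textit{decomposable} if $\Gamma$ is the clique complex of a chordal graph.

\begin{lemma}\label{lem:width}
A decomposable model has $c\le q$. A model of order at most $d$ has $c\le2dN^{1-1/d}q^{1/d}$.
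\end{lemma}
\begin{proof}
A chordal graph can be ordered so that each vertex $k$ and its earlier neighbors form a clique $F$. Then $r_kn_k=r_F\le q$.

For the second claim, choose the ordering from the back. Among the $k$ remaining variables, put last one which occurs in the fewest elements of $\Lambda$ supported on these variables. This number is $b_k=(r_k-1)n_k$, and $b_k\le dN/k$. At most $k^{d-1}$ faces in $[k]$ contain $k$, so also $b_k\le qk^{d-1}$. Therefore $b_k^d\le(dN)^{d-1}q$, and $r_kn_k\le2b_k$.
\end{proof}

For bounded order, slightly more than $N$ draws therefore determine most cells, with an exponentially small probability of failure.

\begin{corollary}\label{cor:bulk}
Given $d$ and $\epsilon,\eta>0$, there are $\kappa,L>0$ such that every model of order at most $d$ and every $\lambda\ge\max\{(1+\epsilon)N,Lq\}$ satisfy
\[
\PP\bigl(\mu(\overline{E(\lambda)})<1-\eta\bigr)\le e^{-\kappa\lambda}.
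\]
\end{corollary}
\begin{proof}
Let $s=\lfloor(\lambda-N)/3\rfloor$, which is at least a fixed multiple of $\lambda$ when $L$ is large. By Lemma \ref{lem:width} we have $c\le2d\lambda L^{-1/d}$. So for large $L$, Theorem \ref{thm:rank} gives $\EE\dim W(E_{N+s})\le\eta s/8$. Changing one draw changes this dimension by at most one. By the bounded differences inequality, it is at most $\eta s/4$ except with probability exponentially small in $\lambda$.

While the closure has measure less than $1-\eta$, each new draw lowers the dimension with conditional probability at least $\eta$. The chance that this state lasts for $s$ more draws is then at most $\PP(\operatorname{Bin}(s,\eta)\le\eta s/4)$, which is exponentially small. So is the chance that $E(\lambda)$ comprises fewer than $N+2s$ draws.
\end{proof}

\section{The Completion Threshold}\label{sec:threshold}
Write $\ell=\ln N$. Let $I(y,v)=y-v-v\ln(y/v)$ for $y\ge v\ge0$, with $I(y,0)=y$, and let $I(y,v)=0$ for $y\le v$. A Poisson variable with mean $y$ is at most $v$ with probability at most $e^{-I(y,v)}$. The function $I$ is continuous, homogeneous of degree one, and non-increasing in $v$. Hence $I(y,v)/y$ is non-decreasing in $y$. Since $I(\psi(j),j)=\ell$, we obtain
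\begin{equation}\label{eq:I}
I((1+\epsilon)\psi(j),j)\ge(1+\epsilon)\ell,\qquad I((1-\epsilon)\psi(j),j)\le(1-\epsilon)\ell.
\end{equation}
For $y\ge v$ we have $(\sqrt y-\sqrt v)^2\le I(y,v)\le y$. Thus $\max\{j,\ell\}\le\psi(j)\le(\sqrt j+\sqrt\ell)^2$, and by \eqref{eq:weights} the number $T$ of \eqref{eq:T} satisfies
\begin{equation}\label{eq:Tbounds}
\max\{N,q\ell\}\le T\le(\sqrt N+\sqrt{q\ell})^2.
\end{equation}

We will use the following comparison several times. For a fixed set $B$, the set $E(\lambda)\setminus B$ is distributed as $E(\lambda)$ conditioned on missing $B$. So for any family $\mathcal{F}$ of sets,
\begin{equation}\label{eq:delete}
\PP(E(\lambda)\setminus B\in\mathcal{F})\le e^{\lambda\mu(B)}\,\PP(E(\lambda)\in\mathcal{F}).
\end{equation}
The same holds for events concerning the draws counted with multiplicity.

\subsection{Too Few Observations}
The lower bound needs no assumption on the order.

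\begin{proposition}\label{prop:lower}
Let $0<\epsilon<1$ be fixed, $N\to\infty$, and $\lambda=(1-\epsilon)T$. With high probability, $\rho(E(\lambda))\le N-2$.
\end{proposition}
\begin{proof}
If $(1-\epsilon/2)T\le N$, then with high probability there are at most $N-2$ draws. So assume $T>(1+\epsilon/2)N$. Let $j$ attain the maximum in \eqref{eq:T}, and let $U$ have measure $w=w_j$ and $\dim V[U]\ge j$. Since $\psi(j)/j=Tw/j\ge T/N>1+\epsilon/2$, the equation $\ell=\psi(j)I(1,j/\psi(j))$ gives $\psi(j)=O(\ell)$. Hence $w=\psi(j)/T=O(\ell/N)$.

Call a translate of $U$ \textit{deficient} if it receives fewer than $j$ draws. A deficient translate supports a non-zero function in $W(E(\lambda))$. The number of draws in a translate is Poisson with mean $y=(1-\epsilon)\psi(j)\to\infty$. Let $\beta$ be the probability of deficiency. If $y\le j$, then $\beta\ge1/3$ for large $N$. Otherwise Stirling's formula and \eqref{eq:I} give
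\[
\beta\ge\frac{e^{-y}y^{j-1}}{(j-1)!}\ge\frac{e^{-I(y,j)}}{ey}\ge N^{-1+\epsilon-o(1)}.
\]

Let $\Phi$ be the fraction of $z\in\Omega$ for which $U+z$ is deficient, so that $\EE\Phi=\beta$. Suppose two translates $U',U''$ overlap in measure $v$. If both are deficient, then $U'$ and the disjoint set $U''\setminus U'$ each receive fewer than $j$ draws. By independence and \eqref{eq:delete}, this has probability at most $e^{\lambda v}\beta^2$. It also has probability at most $\beta$.

The average of $v$ over all pairs is $w^2$. So the fraction of pairs with $\lambda v>N^{-\epsilon/2}$ is at most $\lambda w^2N^{\epsilon/2}=O(\ell^2N^{-1+\epsilon/2})=o(\beta)$. Therefore $\EE\Phi^2\le(1+o(1))\beta^2$, and $\Phi\ge\beta/2>w$ with high probability.

In this event $W(E(\lambda))\ne0$. If it were spanned by one function, then all deficient translates would contain a common cell, and we would have $\Phi\le w$.
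\end{proof}

\subsection{Models with Bounded Margins}
The constant in \eqref{eq:T} comes from large deviations in links with bounded $q$. We show that in such models the only significant cause of failure is a set which receives too few draws.

We use the polynomial Littlewood--Offord theorem in the following form \cite{RV,MNV}. \textit{If a real multilinear polynomial of degree $e\ge1$ contains $h$ monomials of degree $e$ on pairwise disjoint sets of variables, then it vanishes on a fraction of the Boolean cube which tends to zero as $h\to\infty$, uniformly for fixed $e$.} Luh \cite{Luh} also applies this theorem to the kernel of a random evaluation matrix.

Call a subset of $\Omega$ a \textit{$k$-junta} if membership in it depends on at most $k$ variables.

\begin{lemma}\label{lem:junta}
Given $Q$ and $\delta>0$, there is $k$ with the following property. In any model with $q\le Q$, each closure $Z$ contains a $k$-junta $Z^\circ$ with $\mu(Z\setminus Z^\circ)\le\delta$.
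\end{lemma}
\begin{proof}
A general $f\in W(Z)$ has zero set $Z$. We prove the claim for zero sets of functions $f\in V$ by induction on the degree $e\le\log_2Q$, the case of constant $f$ being clear. Take a maximal family of pairwise disjoint sets $S$ of size $e$ for which some $\partial^S_{a,b}f$ is non-zero. Let $h$ be a large constant depending on $Q$ and $\delta$.

Suppose that the family has at least $h$ members. Generate a uniform cell by drawing independent uniform cells $a,b$ and then letting a uniform $z\in\{0,1\}^m$ select each coordinate from $a$ or $b$. Given $a$ and $b$, the value of $f$ is a multilinear polynomial in $z$ of degree at most $e$. For $|S|=e$, the coefficient of $\prod_{i\in S}z_i$ is the constant $\pm\partial^S_{a_S,b_S}f$. For the members of the family these coefficients are independent, and each is non-zero with probability at least $Q^{-2}$. By the law of large numbers and the Littlewood--Offord theorem, $\mu(Z)\le\delta$ if $h$ is large. We take $Z^\circ=\emptyset$.

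Otherwise the union $S_0$ of the family has at most $eh$ elements. By maximality, fixing the variables in $S_0$ leaves a function which is zero or has degree less than $e$. Apply the induction hypothesis to each of these at most $Q^{eh}$ restrictions, and assemble the resulting juntas.
\end{proof}

\begin{proposition}\label{prop:LD}
Fix $Q$. As $\lambda\to\infty$, uniformly over models with $q\le Q$ and $N\le\lambda$,
\[
\PP\bigl(\rho(E(\lambda))<N\bigr)\le\exp\Bigl(-\min_{1\le j\le N}I(\lambda w_j,j)+o(\lambda)\Bigr).
\]
\end{proposition}
\begin{proof}
Fix $\gamma>0$ and apply Lemma \ref{lem:junta} with $\delta=e^{-3/\gamma}$, choosing one $Z^\circ$ for each closure $Z$. As $m<\lambda$, the number $M$ of $k$-juntas is at most a polynomial in $\lambda$. Let $\nu$ be the number of draws.

Let $\mathcal{B}$ be the event that there are a $k$-junta $Y$ and disjoint sets $G,H\subseteq[\nu]$ with $|H|\ge\gamma\lambda$ such that $\xi_s\in Z\setminus Z^\circ$ for all $s\in H$, where $Z$ is the closure of $Y\cup\{\xi_s:s\in G\}$. For fixed $Y$, $G$, and $H$, the draws in $H$ are independent of $Z$. Hence
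\[
\PP(\mathcal{B})\le M\,\EE[3^\nu]\,\delta^{\gamma\lambda}=Me^{-\lambda}.
\]

Suppose that $\rho(E(\lambda))<N$ and that $\mathcal{B}$ does not occur. Let $Z=\overline{E(\lambda)}$, $Y=Z^\circ$, and $j=\dim W(Y)\ge1$. There is a set $G$ of $\rho(Z)-\rho(Y)<j$ draws which together with $Y$ has closure $Z$. All other draws outside $Y$ lie in $Z\setminus Z^\circ$, so there are fewer than $\gamma\lambda$ of them. Thus $\Omega\setminus Y$ has measure at least $w_j$ and receives fewer than $j+\gamma\lambda$ draws. A union bound over $Y$ gives
\[
\PP\bigl(\rho(E(\lambda))<N\bigr)\le Me^{-\lambda}+M\max_j\exp\bigl(-\lambda I(w_j,j/\lambda+\gamma)\bigr).
\]
The result follows on letting $\gamma\to0$, since $I(w_j,j/\lambda)\le1$ and $I$ is uniformly continuous on bounded sets.
\end{proof}

\subsection{From Most Cells to All Cells}
Corollary \ref{cor:bulk} shows that most cells are determined. We now pass this property to smaller and smaller marginal cells, by a local correction in the spirit of \cite{LM}.

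Let the order be at most $d$, and let $E=E(\lambda)$. For a face $S$, put $\lambda_S=\lambda/r_S$. Let $P_S(\eta)$ be the probability that more than a fraction $\eta$ of the marginal cell $\{x_S=a\}$ lies outside $\overline{E}$. By symmetry it does not depend on $a$. Let $P'_S(\eta)$ be the probability that, in the model of the link $\Gamma_S$, a Poisson sample of mean $\lambda_S$ has a closure of measure less than $1-\eta$.

\begin{lemma}\label{lem:local}
If $0<\eta'\le2^{-d-1}\eta$, then
\[
P_S(\eta)\le e^{\lambda_S}\sum_{S'\subsetneq S}P_{S'}(\eta')+e^{2^d\eta'\lambda_S}P'_S(\eta/2).
\]
\end{lemma}
\begin{proof}
Let $C=\{x_S=a\}$ and $Z=\overline{E\setminus C}$. By \eqref{eq:delete}, outside an event whose probability is bounded by the first term, $Z$ contains at least a fraction $1-\eta'$ of $\{x_{S'}=a_{S'}\}$ for each $S'\subsetneq S$. Condition on such a value of $E\setminus C$.

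For uniform $b\in\Omega_S$ and $y\in\Omega_{[m]\setminus S}$, the cell $(a^J,y)$ is uniform in $\{x_{S\setminus J}=a_{S\setminus J}\}$. So we may fix $b$ for which the set
\[
B=\{y:(a^J,y)\notin Z\text{ for some non-empty }J\subseteq S\}
\]
has measure at most $2^d\eta'$. The set $Y=\{y:(a,y)\in E\}$ is a Poisson sample of mean $\lambda_S$, independent of $E\setminus C$. Let $Z'$ be the closure of $Y\setminus B$ in the model of the link. By \eqref{eq:delete}, we have $\mu(Z')\ge1-\eta/2$ outside an event whose probability is bounded by the second term.

Every $f\in W(E)$ vanishes on $Z$, so $f(a,y)=\partial^S_{a,b}f(y)$ for $y\notin B$. The function $\partial^S_{a,b}f\in V(\Gamma_S)$ therefore vanishes on $Y\setminus B$, and hence on $Z'$. It follows that $(a,y)\in\overline{E}$ for all $y\in Z'\setminus B$. This set has measure at least $1-\eta$.
\end{proof}

\begin{proposition}\label{prop:upper}
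Let $d$ and $\epsilon>0$ be fixed. For models of order at most $d$ with $N\to\infty$ and $\lambda=(1+\epsilon)T$, with high probability $\rho(E(\lambda))=N$.
\end{proposition}
\begin{proof}
We claim that for large $N$,
\begin{equation}\label{eq:claim}
P_F(2^{-d-1})\le N^{-1-\epsilon/4}\quad\text{for all }F\in\Gamma.
\end{equation}
Grant this for the moment. There are at most $2^dN$ marginal cells, so with high probability each has at most a fraction $2^{-d-1}$ outside $\overline{E}$. Suppose that $f\in W(E)$ is non-zero. Then $\partial^S_{a,b}f$ is a non-zero constant for some face $S$ and some $a,b$. But for at least half of all $y$, the $2^{|S|}$ cells $(a^J,y)$ all lie in $\overline{E}$, and then $\partial^S_{a,b}f(y)=0$. This contradiction shows that $W(E)=0$.

Suppose that \eqref{eq:claim} fails along a sequence of models and faces $F$. Passing to a subsequence and relabeling, we may assume that $F$ is a fixed set and that each $r_i$ with $i\in F$ is constant or tends to infinity. Let $S$ consist of those $i\in F$ with $r_i\to\infty$. Then $P_F(2^{-d-1})\le P_S(\eta_0)$ for the constant $\eta_0=2^{-d-1}/r_{F\setminus S}$.

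For $J\subseteq S$, the inequalities \eqref{eq:link} and \eqref{eq:Tbounds} give
\begin{equation}\label{eq:intensity}
\lambda_J\ge(1+\epsilon)N_J,\qquad\lambda_J\ge q_J\ell.
\end{equation}
So Corollary \ref{cor:bulk} applies to each link $\Gamma_J$. For each fixed $\eta$, it gives $\kappa>0$ with $P'_J(\eta/2)\le e^{-\kappa\lambda_J}$ for large $N$.

We show by induction on $|J|$ that, for each fixed $\eta$, the probability $P_J(\eta)$ is also exponentially small in $\lambda_J$. Apply Lemma \ref{lem:local} with a fixed $\eta'$ so small that $2^d\eta'\le\kappa/2$. The second term is at most $e^{-\kappa\lambda_J/2}$. For $J'\subsetneq J$ we have $\lambda_{J'}/\lambda_J\to\infty$. So by the induction hypothesis, the first term is $e^{-\omega(\lambda_J)}$ for any fixed $\eta'$. This completes the induction.

If $\lambda_S/\ell$ is unbounded, then $P_S(\eta_0)=N^{-\omega(1)}$ along a subsequence, a contradiction. So suppose that $\lambda_S\le Q\ell$ for a constant $Q$. Then $q_S\le Q$ by \eqref{eq:intensity}, and Proposition \ref{prop:LD} applies to $\Gamma_S$. For each $j\le N_S$, \eqref{eq:link} gives
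\[
\lambda_S\,w_j(\Gamma_S)\ge\lambda w_j\ge(1+\epsilon)\psi(j).
\]
By \eqref{eq:I}, we conclude that $P'_S(\eta_0/2)\le N^{-1-\epsilon+o(1)}$. Apply Lemma \ref{lem:local} once more, with $\eta'$ so small that $2^d\eta'Q\le\epsilon/2$. The first term is $N^{-\omega(1)}$ as before, so $P_S(\eta_0)\le N^{-1-\epsilon/2+o(1)}$. This is again a contradiction.
\end{proof}

\subsection{The Threshold}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $d$ and $0<\epsilon<1$. Consider any sequence of hierarchical models of order at most $d$ with $N\to\infty$, and let $T=\max_j\psi(j)/w_j$.
\begin{enumerate}
\item[1.] If $t\ge(1+\epsilon)T$, then with high probability every positive $p\in\M_A$ is the unique completion of $p_{E_t}$.
\item[2.] If $t\le(1-\epsilon)T$, then with high probability $p_{E_t}$ has infinitely many completions for almost every positive $p\in\M_A$.
\end{enumerate}
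\end{theorem}
\begin{proof}
Since $T\to\infty$, with high probability a Poisson variable of mean $(1\pm\epsilon/2)T$ lies within $\epsilon T/2$ of its mean. Rank is monotone in the set of observed cells. Apply Propositions \ref{prop:upper} and \ref{prop:lower} with $\epsilon/2$, and then Proposition \ref{prop:completions}.
\end{proof}

We call any function for which the two conclusions of Theorem \ref{thm:main} hold a \textit{sharp threshold}.

\begin{corollary}\label{cor:regimes}
Consider a sequence of models with $N\to\infty$ which have bounded order or are decomposable. Then $\Theta(N+q\ln q)$ random entries are necessary and sufficient for unique completion. Moreover, $N$ is a sharp threshold if $q\ln q=o(N)$, and $q\ln q$ is a sharp threshold if $N=o(q\ln q)$.
\end{corollary}
\begin{proof}
We have $q\ln q\le q\ell\le2q\ln q+\sqrt N\ell$, and $\ell\sim\ln q$ when $N=O(q\ln q)$. So for bounded order the claims follow from \eqref{eq:Tbounds}. For decomposable models, the upper bounds follow from Theorem \ref{thm:rank} and Lemma \ref{lem:width}. Fewer than $N-1$ draws never suffice. If $q\to\infty$, then with high probability $(1-\epsilon)q\ln q$ draws miss two cells of the largest marginal table, so the rank is at most $N-2$.
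\end{proof}

The next two examples show how the formula behaves when $N$ and $q\ln q$ are comparable.

\begin{example}\label{ex:indep}
Take the independence model of $m$ variables with $r$ levels, so that $N=m(r-1)+1$ and $q=r$. Then $T\sim\max\{N,r\ln r\}$ for all formats with $N\to\infty$. By \eqref{eq:Tbounds} it suffices to check the upper bound when $N=O(r\ln r)$. Lemma \ref{lem:footprint} gives $w_j\ge1-e^{-j/r}$, and $\psi(j)/j$ is decreasing. So for $j\le\ell^2$ we have $\psi(j)/w_j\le(1+o(1))r\psi(1)\sim r\ln r$. For $j>\ell^2$ we have $\psi(j)\sim j$, and so $\psi(j)/w_j\le(1+o(1))N$.

A real rank one tensor with non-zero entries is determined by its entries in $E$ once $A_E$ has rank $N$ over $\mathbb{F}_2$ \cite{GL}. By Theorem \ref{thm:rank}, this holds with high probability after $O(mr+r\ln r)$ draws.
\end{example}

\begin{example}\label{ex:star}
Let $\Gamma$ be a star whose center has $r$ levels and whose $h\sim\alpha\ln r$ leaves are binary, where $\alpha>0$ is fixed and $r\to\infty$. Then $N=r(h+1)$ and $q=2r$. Lemma \ref{lem:footprint} gives $w_j=(1-2^{-j})/r$ for $j\le h$, and $w_{h+1}=1/r$. For larger $j$, the bound $w_j\ge j/N$ shows that $\psi(j)/w_j\le r\psi(h+1)$. Hence
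\[
T\sim\max\{2,y\}\,r\ln r,\qquad\text{where }y>\alpha\text{ and }y-\alpha-\alpha\ln(y/\alpha)=1.
\]
For $\alpha=2$ we find $y\approx4.72$, as claimed in the introduction.
\end{example}

Some restriction on the order is needed in Theorem \ref{thm:main}. For $m$ odd, the binary model with all faces of size less than $m/2$ has $N=2^{m-1}$ and $T\sim N$. However, about $2N\ln2$ draws are needed merely to see $N-1$ distinct cells.

\section{Completion to Mixtures}\label{sec:mixtures}
Let $\M_A^{(R)}$ be the set of convex combinations of $R$ distributions in $\M_A$. The cone over it is Zariski dense in the secant variety $\sigma_R$, the closure of the set of sums of $R$ points of $X_A$. A \textit{generic} mixture is one outside a proper algebraic subset. In this section, completions are taken in $\M_A^{(R)}$.

For $Z\subseteq\Omega$, let $\rho_k(Z)$ be the dimension of the restriction to $Z$ of the space $p_1V+\dots+p_kV$, where $p_1,\dotsc,p_k$ are general positive points of $X_A$. This space is the image of the differential of $(f_1,\dotsc,f_k)\mapsto\sum_ie^{f_i}$. So $\rho_k(Z)$ is the dimension of the projection of $\sigma_k$ to $\mathbb{C}^Z$, and it is at most $kN$. Each $\rho_k$ is the rank function of a matroid on $\Omega$ which is invariant under translations. Also, $\rho_k(Z)$ is concave in $k$, because the dimension of a sum of subspaces is submodular and the $p_i$ play symmetric roles.

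\begin{theorem}\label{thm:mixture}
Suppose that $\dim\sigma_K=KN$, and let $R\le K$. Put $c_k=KN/(K-k+1)$ and $B=c_1+\dots+c_R$. For $t\ge B$, with probability at least
\[
1-RN\exp\bigl(-(\sqrt t-\sqrt B)^2/c_R\bigr),
\]
we have $\rho_R(E_t)=RN$. In this event, $p_{E_t}$ has finitely many completions for generic $p\in\M_A^{(R)}$.
\end{theorem}
\begin{proof}
Every translate of a basis of the matroid $\rho_K$ is a basis. Averaging over translates gives $\rho_K(Z)\ge\mu(Z)KN$ for all $Z$.

Fix $k\le R$, let $Z$ be the closure of $E_t$ in the matroid $\rho_k$, and let $w=1-\mu(Z)$. Then $\rho_k(E_t)=\rho_k(Z)$ and $\rho_{k-1}(E_t)\le\rho_{k-1}(Z)$. By concavity,
\[
\rho_k(E_t)-\rho_{k-1}(E_t)\ge\frac{\rho_K(Z)-\rho_{k-1}(Z)}{K-k+1}\ge\frac{(1-w)KN-(k-1)N}{K-k+1}=N-c_kw.
\]
Let $D_k(t)=kN-\EE\rho_k(E_t)$. Then $u_k(t)=\EE w$, so $D_k-D_{k-1}\le c_ku_k$. Lemma \ref{lem:recursion} with $n_k=0$ and Markov's inequality give the probability bound. When $\rho_R(E_t)=RN$, the projection of $\sigma_R$ preserves dimension and so has finite generic fibers.
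\end{proof}

\begin{example}
Suppose that a model of order $d$ has cells $z_1,\dotsc,z_K$ at pairwise Hamming distance greater than $2d$. Then $\dim\sigma_K=KN$, by the coding argument of \cite{CMS}. Indeed, take $p_i(x)=\zeta^{\operatorname{dist}(x,z_i)}$. The set $z_i+\Lambda$ has rank $N$ and lies within distance $d$ of $z_i$. Restrict the spaces $p_iV$ to these $K$ sets, and divide by $p_i(x)$ at each $x\in z_i+\Lambda$. As $\zeta\to0$, the resulting square matrix tends to an invertible block diagonal matrix.

If moreover $R/\ln N\to\infty$ and $R=o(K)$, then $(1+o(1))RN$ random entries leave a generic mixture with finitely many completions, while $RN-2$ entries never do. For the Ising model on any graph with $m$ vertices, a greedy choice gives $K\ge2^m/m^4$.
\end{example}

For latent class models, the mixtures of the independence model, we obtain uniqueness in a much larger range. We use two published results.

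The first is due to Abo, Ottaviani, and Peterson \cite[Theorem 5.2]{AOP}. \textit{For the independence model of $m\ge3$ variables with $r$ levels, $\dim\sigma_K=KN$ for $K=r\lfloor r^{m-1}/N\rfloor$.}

The second is due to Massarenti and Mella \cite{MM}, and was used for fixed rank in \cite{HT}. \textit{Let $Y$ be an irreducible complex affine cone of dimension $N$ which lies in no hyperplane. Suppose that its $(R+1)$-st secant variety has dimension $(R+1)N$, and that the Gauss map of its projectivization is generically finite. Then a generic sum of $R$ points of $Y$ is such a sum in only one way, up to order.}

\begin{theorem}\label{thm:latent}
Fix $0<\epsilon<\delta<1$. Let $\M_A$ be the independence model of $m\ge3$ variables with $r$ levels, where $N=m(r-1)+1\to\infty$. Suppose that $R/\ln N\to\infty$ and $RN\le(1-\delta)r^m$. If $E$ is a uniformly random set of $\lfloor(1+\epsilon)RN\rfloor$ cells, then with high probability a generic $p\in\M_A^{(R)}$ is the unique completion of $p_E$.
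\end{theorem}
\begin{proof}
Let $n=r^m$, $\alpha=RN/n$, and $t_0=-n\ln(1-\alpha)\ge RN$. With $K$ as above, $KN\sim n$. Apply Theorem \ref{thm:mixture} with $R+1$ components. Here $c_{R+1}=O(N)$ and
\[
B\le KN\ln\frac{K}{K-R-1}=(1+o(1))t_0.
\]
For $t=\lceil(1+\epsilon/3)t_0\rceil$, the exponent in that theorem has size at least a fixed multiple of $R$, which dominates $\ln(RN)$. So with high probability $\rho_{R+1}(E_t)=(R+1)N$. In particular, $E_t$ contains a set $G$ of $N$ cells with $\rho(G)=N$.

Let $E'$ be obtained from $E_t$ by $\lceil9N\ln N\rceil$ further draws. We claim that with high probability $E'$ has no partition into non-empty sets whose ranks sum to $N$. Such a partition would split $G$ into non-empty sets $G_1,G_2$ with $E'\subseteq\overline{G_1}\cup\overline{G_2}$. Say $j=|G_1|\le N/2$. Lemma \ref{lem:average} gives $\mu(\overline{G_2})\le1-j/N$.

The down-set which Lemma \ref{lem:footprint} assigns to $\overline{G_1}$ lies in a box with sides $s_i$ satisfying $\sum_i(s_i-1)\le j-1$. By the inequality of arithmetic and geometric means,
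\[
\mu(\overline{G_1})\le\Bigl(\frac{m+j-1}{mr}\Bigr)^m\le\frac{2j}{3N}.
\]
For large $N$ the last inequality holds at $j=1$, and at $j=N/2$ because $((r+1)/2r)^m\le1/3$. It holds in between by convexity. So each further draw avoids both closures with probability at least $j/(3N)$. The claim fails with probability at most $\sum_{j\ge1}N^je^{-3j\ln N}=o(1)$.

Let $Y\subseteq\mathbb{C}^{E'}$ be the toric variety of $A_{E'}$. It has dimension $N$, and it lies in no hyperplane because the columns of $A$ are distinct. Its tangent space at a point $y$ of the torus is $yV'$, where $V'$ is the complexified restriction of $V$ to $E'$. If $yV'=y'V'$, then multiplication by $g=y'/y$ preserves $V'$. So does multiplication by the indicator of any level set of $g$, since this indicator is a polynomial in $g$. The ranks of such a level set and its complement then sum to $N$. By the claim, $g$ is constant, so the Gauss map is generically finite.

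Write a generic mixture as $p=\sum_ip_i$ with positive $p_i\in X_A$, and let $\sum_ip_i'$ be a completion of $p_{E'}$ with non-negative $p_i'\in X_A$. By the theorem of Massarenti and Mella, after reordering, $p_i'$ and $p_i$ agree on $E'$. As $\rho(E')=N$, the proof of the first part of Proposition \ref{prop:completions} gives $p_i'=p_i$.

Finally, $E'$ comes from at most $(1+\epsilon/2)t_0$ draws. Its expected size is at most
\[
n\bigl(1-(1-\alpha)^{1+\epsilon/2+o(1)}\bigr)\le(1+\epsilon/2+o(1))RN,
\]
and the variance of its size is at most the mean. So with high probability $E'$ is contained in the set of the first $\lfloor(1+\epsilon)RN\rfloor$ distinct cells drawn, which is distributed as $E$.
\end{proof}

The model in Theorem \ref{thm:latent} has dimension $RN-1$, so the number of entries is asymptotically optimal. The theorem does not provide an efficient algorithm for finding the completion. It also leaves open the range $R=O(\ln N)$ when $R$ or $m$ is unbounded.

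\end{document}
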